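# Which pools of tasks suffice for meta-learning mixed linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real collections of learning tasks contain a few large tasks and many small ones. When every task comes from a mixture of $k$ linear regressions in $\mathbb R^d$, which profiles of task sizes allow efficient learning? Kong, Somani, Song, Kakade and Oh proved that $\tilde O(dk^2)$ examples suffice, provided that $\tilde\Omega(k^{3/2})$ tasks have $\tilde\Omega(\sqrt k)$ examples each. We replace these requirements by one criterion on the whole size profile, which contains their theorem up to logarithmic factors. For balanced mixtures with $d\ge k^2$, we prove a matching lower bound for low-degree polynomial estimators. If task sizes follow a power law with tail exponent at most two, the criterion gives a polynomial-time algorithm using the information-theoretic minimum of $\tilde O(dk)$ examples. If all tasks have the same size $t$, at least polylogarithmic, then $\tilde O(dk+dk^2/t+k^4/t^3)$ examples suffice.

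## 1 Introduction

Meta-learning pools many related tasks, each too small to be learned alone. Kong et al. [KSS+20] asked when numerous small tasks can stand in for large ones, and studied the question for mixtures of linear regressions. Their algorithm spends $\tilde O(dk^2)$ examples on finding the span of the regression vectors. It then clusters tasks of size $\tilde\Omega(\sqrt k)$ inside that span. They left open whether $dk^2$ examples are necessary, and how many tasks are needed when none reaches size $\sqrt k$.

Later work relaxed the size requirement and the assumptions on the covariates, but kept the $dk^2$ term (Section 6). Those analyses divide tasks into two or three size classes. We show that the intermediate sizes matter. Labelled tasks containing $T$ examples per component suffice to label a new task of size about $d/T$, even when $T\ll d$ and the regression vectors cannot yet be estimated. The newly labelled tasks increase $T$, so smaller tasks can be labelled next. In a long-tailed pool this process can continue to the bottom, and no subspace has to be estimated.

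**Corollary 1.1** (of Theorems 1 and 2, informal). *Take balanced weights, constant separation and accuracy, and $d\ge k^2$. Suppose that the task sizes $t_1,\dots,t_n$ are at least polylogarithmic and that $\tilde\Omega(k)$ tasks share the largest size. Ignoring logarithmic factors, the mixture can be learned in polynomial time if*
$$
\frac{t}{dk}\sum_{i:\,t_i>t}t_i+\frac1{dk^2}\sum_{i:\,t_i\le t}t_i^2\ \gtrsim\ 1\qquad\text{for every }1\le t\le\sqrt d .
$$
*If the inequality fails at some such $t$, low-degree polynomials cannot tell whether two new small tasks share a component.*

For example, suppose that a fraction $t^{-\alpha}$ of the tasks has at least $t$ examples, where $\alpha>1$. The threshold for the total number of examples is then
$$
dk\quad\text{if }\alpha\le2,\qquad\qquad \min\{kd^{\alpha/2},\,dk^2\}\quad\text{if }\alpha>2 .
$$

The process needs some labelled tasks to start from. When no large tasks exist, we obtain them by a new clustering procedure with an explicit sample complexity. It builds on the iterated tensor projections of Liu and Li [LL22]. The lower bound uses the cumulant method of [SW22, EGV25].

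## 2 Problem formulation and notations

We use the model of [KSS+20], with $k\ge2$. Each task independently draws a component $a\in[k]$ with probability $p_a$. Task $i$ then receives $t_i$ independent examples
$$
y=\langle w_a,x\rangle+\varepsilon .
$$
The covariate $x\in\mathbb R^d$ is centered and isotropic, with sub-Gaussian norm $O(1)$. The noise is independent of $x$ and centered, with variance $s_a^2$ and sub-Gaussian norm $O(s_a)$. Both distributions are otherwise unknown. We normalize so that $\|w_a\|^2+s_a^2\le1$.

The sizes $t_i$ are fixed in advance. The algorithm knows $k$ and positive lower bounds $p\le\min_ap_a$ and $\Delta\le\min_{a\ne b}\|w_a-w_b\|$. We write $\lambda$ for the least positive eigenvalue of $\sum_ap_aw_aw_a^\top$.

**Notations.** The *strength* of task $i$ is $\tau_i=t_i\Delta^2$. A *view* of a task is the average of $yx$ over a block of its examples. Given the component $a$, disjoint blocks give independent views with mean $w_a$.

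Let $\delta\in(0,1)$ be the failure probability and $N_{\rm tot}$ the total number of examples. Put $L=\log(10dN_{\rm tot}/(p\delta))$ and $q=\lceil C_0L\rceil$ for a large constant $C_0$. The symbols $\tilde O,\tilde\Omega$ hide fixed powers of $L$. We fix $\Lambda=(CL)^C$ so that it exceeds, by a large constant factor, every factor hidden in the lemmas of Section 5.

"With high probability" (w.h.p.) means with failure probability $(dqN_{\rm tot}/p)^{O(1)}e^{-q}$. We use polynomially many such events, so they hold together with probability $1-\delta$. Running time counts real arithmetic operations, with eigendecomposition and Gaussian sampling allowed.

## 3 Algorithm

### 3.1 Intuitions behind the algorithm design

**Algorithm 1**

1. *Subspace estimation (optional).* If a separate set of light tasks is large enough, use it to reduce the working dimension to $r=k$. Otherwise keep $r=d$.
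2. *Clustering.* Choose a seed set of tasks from the size profile, as specified in Appendix A, and cluster it.
3. *Classification.* Visit the other tasks from largest to smallest. Label each one using all the tasks labelled before it. Then run least squares in $\mathbb R^d$ on each cluster.

**Clustering.** Tasks of strength $\sqrt r$ can be compared in pairs. If the seed must come from weaker tasks, we first reduce the dimension to $k$. We then maintain a set of centers covering the regression vectors and shrink the covering radius gradually. High-order moments provide the directions in which to move the centers.

**Classification.** The error of an estimated regression vector is spread over $r$ directions, and a new task meets this error only through inner products. As a result, a labelled strength of $\Gamma\gtrsim\sqrt r$ per component is enough for a task of strength $\tau$ once $\Gamma\tau\gtrsim r$.

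## 4 Main results

**Assumption 1.** The pool consists of $n$ tasks such that (i) every $\tau_i\ge\Lambda$, and (ii) at least $\Lambda/p$ tasks have the largest size.

Any collection with $\Lambda/p$ tasks of strength at least $\Lambda$ can be *trimmed* to this form. Set aside the weaker tasks, and shorten the largest ones to the $\lceil\Lambda/p\rceil$-th largest size.

### 4.1 Meta-learning

For a working dimension $r$ and a cut $\tau$, define
$$
\Psi_r(\tau)=\underbrace{\frac{p\,\tau}{r}\sum_{i:\,\tau_i>\tau}\tau_i}_{\mathcal A(\tau)}\;+\;\underbrace{p^2\sum_{i:\,\tau_i\le\tau}\min\Big\{\frac{\tau_i^2}{r},\frac{\tau_i^4}{k^2}\Big\}}_{\mathcal B(\tau)} .
$$
The first term measures the supervision available from above the cut. The second measures how well the tasks below the cut can be clustered by themselves.

**Theorem 1** (Meta-learning). *Let Assumption 1 hold, and take $r=d$. One may instead take $r=k$ if there are $n_L$ further tasks, each of size $2\le t_L\le d$, with*
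$$
n_Lt_L\ \ge\ \frac{\Lambda d}{\Delta^2}\min\Big\{\frac1p\Big(1+\frac1{t_Lp\Delta^2}\Big),\ \frac1\lambda\Big(1+\frac1{t_L\lambda}\Big)\Big\}. \tag{1}
$$
*Suppose that*
$$
\Psi_r(\tau)\ge\Lambda^6\qquad\text{for all }1\le\tau\le\Lambda\sqrt r . \tag{2}
$$
*Then Algorithm 1 runs in time $\mathrm{poly}(d,N_{\rm tot},L)$ and, with probability at least $1-\delta$, labels every task in the pool correctly up to a permutation of $[k]$. If also $\sum_it_i\ge\Lambda d/(p\epsilon^2)$ for some $\epsilon\in(0,1)$, then on the same event, for all $a$,*
$$
\|\hat w_a-w_a\|\le\epsilon s_a,\qquad|\hat s_a^2-s_a^2|\le\frac{\epsilon}{\sqrt d}s_a^2,\qquad|\hat p_a-p_a|\le\sqrt{\Lambda p_a/n}.
$$

**Remark 4.1** (Comparison with [KSS+20, Theorem 1]). That theorem is a special case, up to logarithmic factors. Take $r=k$, and let the pool be their heavy dataset together with their second light dataset. Their conditions give $\tau_H=\tilde\Omega(\sqrt k)$ and $pn_H\tau_H=\tilde\Omega(k)$, and their proof also uses $n_H=\tilde\Omega(1/p)$. So the term $\mathcal A$ alone gives (2). Since $n\ge n_{L2}$, our bound on $\hat p_a$ implies theirs.

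Even in this case, two requirements become weaker. The size of the second light tasks falls from $\Delta^{-4}$ to $\Delta^{-2}$. The factor $\Delta^{-6}p^{-2}$ in subspace estimation falls to $\Delta^{-2}p^{-1}+\Delta^{-4}p^{-2}/t_L$.

**Remark 4.2** (No heavy tasks). If all tasks have strength $\tau\ge\Lambda$, Assumption 1 and (2) hold with $r=d$ once
$$
n=\tilde\Omega\Big(\frac1p+\frac d{p\tau}+\frac d{p^2\tau^2}+\frac{k^2}{p^2\tau^4}\Big).
$$
With $r=k$, the heavy tasks of [KSS+20] may have any strength $\Lambda\le\tau_H\le\sqrt k$, provided that $n_H=\tilde\Omega(k^2/(p^2\tau_H^4))$.

**Remark 4.3** (Power laws). Let $\Delta,\epsilon=\Theta(1)$ and $p=\Theta(1/k)$. Fix $\alpha>1$, take $t_i=\lceil(n/i)^{1/\alpha}\rceil$ for $i\le n$, and trim. Before trimming there are $\Theta(n)$ examples.

Suppose that $n\ge\Lambda^{C_\alpha}kd^{\max\{1,\alpha/2\}}$ for a large constant $C_\alpha$. Then the largest trimmed strength exceeds $\Lambda\sqrt d$. For each $1\le\tau\le\Lambda\sqrt d$, there remain $\Omega(n(\Lambda\tau)^{-\alpha})$ tasks above the cut. Hence $\mathcal A(\tau)=\Omega(n\tau^{2-\alpha}\Lambda^{-\alpha}/(dk))$, and (2) holds with $r=d$. For $\alpha\le2$ this uses $\tilde O(dk)$ examples, with no condition relating $d$ and $k$. Even with known labels, $\Omega(dk)$ examples are necessary.

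For $\alpha>2$ and $d\ge k^2$, the weakest tasks also give (2) once $n=\tilde\Omega(dk^2)$. In this range $\sum_i\tau_i^2=O(n)$. Theorem 2, applied to the trimmed pool with the cut at its largest strength, therefore matches the resulting bound $\min\{kd^{\alpha/2},dk^2\}$.

### 4.2 Lower bound

Let $k=2K\ge4$, $p_a=p=1/k$ and $\Delta^2\le1/2$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $\{\pm1\}^d$, and take the regression vectors $\pm\Delta\xi_c/\sqrt d$. By Hoeffding's inequality, they are $\Delta$-separated with probability at least $1-k^2e^{-d/8}$. Covariates are $\mathcal N(0,I)$ and the noise is $\mathcal N(0,1-\Delta^2)$. Put
$$
\Psi^\circ(\tau)=\frac{\tau}{dk}\sum_{\tau_i>\tau}\tau_i+\frac1{dk^2}\sum_{\tau_i\le\tau}\tau_i^2 .
$$

**Theorem 2** (Low-degree lower bound). *There is a constant $C$ for which the following holds. Let $D\ge1$ and $\eta\le(2D)^{-C}$. Let the pool satisfy Assumption 1(ii), and suppose that $\Psi^\circ(\tau)\le\eta^3$ for some $1\le\tau\le\eta^2\sqrt d$. Add two probe tasks of strength at most $1/\eta$, and let $\chi$ indicate that they share a component. Let $f$ be any polynomial of degree at most $D$ in all the covariates, with coefficients that may depend arbitrarily on the responses. Then*
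$$
\mathbb E(f-\chi)^2\ \ge\ \frac1k-\frac3{k^2}.
$$

Ignoring the data gives error $1/k-1/k^2$. By contrast, estimates within $\Delta/20$ of the regression vectors determine $\chi$ w.h.p. for probes of strength $\Lambda$.

**Remark 4.4** (Tightness). We have $\Psi^\circ=\Psi_d$ whenever all $\tau_i\ge k/\sqrt d$. Under Assumption 1 this is automatic for $d\ge k^2$. For polylogarithmic $D$, the two theorems then agree up to logarithmic factors in the threshold and in the range of the cut.

Theorem 2 also addresses the question about $dk^2$ in [KSS+20]. Without tasks of strength near $\sqrt d$, low-degree estimators need $\sum_i\tau_i^2\gtrsim dk^2$. With such tasks, Remark 4.3 shows that this requirement can be avoided.

## 5 Details of the algorithm and the analyses

Lemmas 5.1–5.5 use the data only through views. They therefore remain valid after an orthogonal projection computed from other tasks, and after padding with zero coordinates. In these lemmas, $r$, $w_a$ and $\Delta$ denote the current dimension, vectors and separation bound, and $\tau=t\Delta^2$.

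### 5.1 Subspace estimation

Suppose that a vector statistic $X$ is computed twice on each of $n$ tasks, from disjoint sets of examples. We call $\frac1{2n}\sum_i(X_iX_i'^\top+X_i'X_i^\top)$ the *cross-moment matrix* of $X$. When $X$ is a view of $\lfloor t/2\rfloor$ examples, this is the estimator of [KSS+20]. Let $P$ project onto its top $k$ eigenvectors, with $P=I$ if $r\le k$.

**Lemma 5.1** (Learning the subspace). *Suppose that $n$ tasks of size $t\ge2$ satisfy*
$$
n=\tilde\Omega\Big(\min\Big\{\frac1p\Big(1+\frac r\tau\Big)\Big(1+\frac1{p\tau}\Big),\ \frac1{\lambda\Delta^2}\Big(1+\frac rt\Big)\Big(1+\frac1{\lambda t}\Big)\Big\}\Big).
$$
*Then w.h.p. $\|(I-P)w_a\|\le\Delta/4$ for all $a$. In particular, the projected vectors are $\Delta/2$-separated.*

When there are too few tasks to find the subspace, a cruder projection still retains some separation.

**Lemma 5.2** (Sketching). *Take $n=\tilde\Omega(1/p)$ tasks of strength $\tau=\tilde\Omega(1)$, and form one view from all the examples of each. W.h.p., the projections of the $w_a$ onto the span of these views are $\Delta'$-separated, where $t\Delta'^2=c\min\{\tau,\ pn\tau^2/(L^2r)\}$ for a constant $c>0$.*

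### 5.2 Clustering

For strong tasks we use the distance estimator of [KSS+20]. Split task $i$ into two views $z_i,z_i'$, and link $i$ to $j$ if $\langle z_i-z_j,z_i'-z_j'\rangle\le\Delta^2/3$.

**Lemma 5.3** (Strong tasks). *Among tasks of strength $\tilde\Omega(\sqrt r)$, w.h.p. exactly the pairs from the same component are linked.*

For weaker tasks we work in dimension $k$. Set
$$
m=\lceil\log_2(8/p)\rceil,\qquad\kappa=\frac1{30\sqrt m},\qquad\zeta=\frac{\kappa^2\Delta}{640}.
$$
Split every task into equal views $z_0,\dots,z_{2m+2}$. The subroutine Directions, given in Appendix A.3, returns a list of vectors in the unit ball.

**Algorithm 2** (Shrinking a cover)

1. Set $\mathcal C=\{0\}$ and $R=1$.
2. While $R\ge\Delta/20$, put $R'=R+4\zeta$ and do the following with fresh tasks.
   - Center $c\in\mathcal C$ *accepts* a task if $\|z_0-c\|^2\le\|z_0-c'\|^2+2\zeta\|c-c'\|$ for all $c'\in\mathcal C$.
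   - For each $c$, apply $z\mapsto(z-c)/R'$ to the other views of its accepted tasks, and run Directions. Each returned $u$ gives a candidate $c+\kappa R'u$.
   - Each of $\lceil q/p\rceil$ further tasks selects the candidate nearest to its $z_0$. Replace $\mathcal C$ by the selected candidates and $R$ by $(1-\kappa^2/4)R$.
3. Return a maximal $\Delta/5$-separated subset of $\mathcal C$.

**Lemma 5.4** (Weak tasks). *Let $r=k$. Given $\tilde\Omega(p^{-2}(1+k^2/\tau^4))$ tasks of strength $\tau=\tilde\Omega(1)$, Algorithm 2 w.h.p. returns $k$ centers, one within $\Delta/20$ of each $w_a$. The nearest center then labels a fresh task of strength $\tau$ correctly w.h.p.*

**Time complexity.** There are $\tilde O(1)$ rounds, each with $\tilde O(1/p)$ calls to Directions. Each call takes polynomial time.

### 5.3 Classification

Let $\bar z_a$ and $\bar z_a'$ be the averages of $yx$ over the first and the second halves, respectively, of all tasks currently labelled $a$. Assign a new task with view $z$ to
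$$
\arg\min_a\ \langle z-\bar z_a,\ z-\bar z_a'\rangle . \tag{3}
$$

**Lemma 5.5** (Classification from weak supervision). *Condition on the components of all tasks. Fix a set of tasks, carrying their true labels, in which each component has total strength at least $\Gamma$. Rule (3) w.h.p. labels another task of strength $\tau$ correctly if*
$$
\tau=\tilde\Omega(1),\qquad\Gamma=\tilde\Omega(\sqrt r),\qquad\Gamma\tau=\tilde\Omega(r).
$$

Finally, suppose cluster $a$ has $N_a$ examples. Let $\hat w_a$ be their least-squares fit and $\hat s_a^2$ the residual sum of squares divided by $N_a-d$. Let $\hat p_a$ be the fraction of tasks in the cluster.

**Time complexity.** With running averages, (3) costs $O(kr)$ per task once the views are formed.

## 6 Related work

The table assumes balanced weights and constant separation and accuracy. It omits logarithmic factors.

| Reference | Largest task size used | Total examples | Time |
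|---|---|---|---|
| [KSS+20], [JSK+23] | $\sqrt k$ | $dk^2$ | polynomial |
| [SXY22] | $k$ | $dk^2$ for initialization | polynomial |
| [KSKO20] | $\log k$ | $dk^2+k^{O(\log k)}$ | quasi-polynomial |
| Here, equal sizes | any polylog $\le t\le d$ | $dk+dk^2/t+k^4/t^3$ | polynomial |
| Here, power law with $\alpha\le2$ | $\sqrt d$ | $dk$ | polynomial |

**Mixed linear regression.** The papers [SXY22, JSK+23] allow the covariance to depend on the component, and [KSKO20] allows corrupted tasks. We treat neither extension. For Gaussian covariates and one example per task, [DK24, CQW27] give polynomial-time density estimation, and [CQW27] recovers the parameters when there is no noise. These results use the known covariate distribution, and their stated sample bounds are unspecified polynomials.

**Multi-task learning.** For a shared subspace with an eigengap, two-term rates like the second one in (1) are known [NSXY24, CCK26]. We do not claim that rate as new.

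**Gaussian mixtures.** A task of strength $\tau$ resembles one observation from a Gaussian mixture with squared separation $\tau$. When all observations have the same strength, [EGV25] proves low-degree hardness for $\tau\ll\min\{\sqrt d,\sqrt{dk^2/n}\}$. Theorem 2 follows their conditioning method. It adds unequal strengths, supervision from the stronger tasks, and the regression likelihood.

Carpentier and Verzelen [CV26] found a second barrier at $n\approx k^4/\tau^4$, and matched it for their particular prior. The last term in Remark 4.2 attains these exponents for arbitrary regression vectors.

**Borrowed techniques.** Compressing tensor powers one factor at a time is due to [LL22] and was extended in [DK24]. Rounding by Gaussian contractions comes from tensor decomposition [MSS16]. Moving an estimate along directions obtained from moments appears in [LL18, SXY22]. Labelling in order of strength is analogous to successive decoding with power allocation [JB14].

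## 7 Discussion

For balanced mixtures with $d\ge k^2$, one function of the size profile governs both our algorithm and the low-degree barrier. It shows that a long tail of task sizes can remove the factor $k$ between efficient and statistically optimal learning.

Several limitations remain. Theorem 2 concerns low-degree polynomials, so it is evidence of hardness for general algorithms and not a proof. We do not prove that the quartic term in $\Psi_r$ is necessary for regression, so the exact criterion for $d<k^2$ is open. Our logarithmic factors are larger than those of [KSS+20], and the running time of Directions has a large exponent. Tasks of strength below $\Lambda$ are used only through (1).

# Appendix

The notion of a $\sigma$-small vector and the concentration tools used below are collected in Appendix C.

## A Proof of Theorem 1

If $r=k$ is obtained from (1), apply Lemma 5.1 to the light tasks and condition on the projection. Halving the separation changes strengths by a constant factor, which $\Lambda$ absorbs here and below.

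By Assumption 1(ii), the total strength above any cut is either zero or at least $(\Lambda/p)\max_i\tau_i$. Chernoff's bound then shows that w.h.p., for every cut, each component receives at least a $p/2$ fraction of this total. Hence, for $\tau\le\Lambda\sqrt r$,
$$
\mathcal A(\tau)\ge\frac{\Lambda^6}2\ \Longrightarrow\ \text{each component has strength at least }\frac{\Lambda^6r}{4\tau}\ge\frac{\Lambda^5\sqrt r}4\text{ above the cut}. \tag{4}
$$

The seed and the order of classification will depend only on the sizes. We can therefore apply Lemma 5.5 to each task, using the true labels of its predecessors, and take a union bound. If the seed is labelled correctly, induction shows that the actual run agrees with this ideal run. No independence between these events is needed.

**Case 1: $\mathcal B(\Lambda\sqrt r)<\Lambda^6/2$.** Since $\mathcal B$ is nondecreasing, (2) gives $\mathcal A\ge\Lambda^6/2$ throughout $[1,\Lambda\sqrt r]$. The seed consists of the tasks with $\tau_i>\Lambda\sqrt r$. It contains every component by (4), and Lemma 5.3 clusters it. For any other task $i$, (4) at the cut $\tau_i$ supplies the hypotheses of Lemma 5.5.

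**Case 2: $\mathcal B(\Lambda\sqrt r)\ge\Lambda^6/2$.** Let $\tau^*$ be the least cut with $\mathcal B(\tau^*)\ge\Lambda^6/2$. Divide the tasks of strength at most $\tau^*$ into $O(L)$ dyadic size classes. Take the class contributing most to $\mathcal B(\tau^*)$, and let $\tau_0\in[\Lambda,\Lambda\sqrt r]$ be its least strength. This class contains four disjoint groups of
$$
n_1=\Big\lceil\frac{\Lambda^5}{p^2}\max\Big\{\frac r{\tau_0^2},\frac{k^2}{\tau_0^4}\Big\}\Big\rceil\ge\frac{\Lambda^3}{p^2}
$$
tasks. For the clustering step, shorten them to strength $\tau_0$. The first two groups reduce the dimension to $k$, as follows.

- If $\tau_0\le\Lambda^2/p$, apply Lemma 5.1 directly. Here $1+r/\tau_0\le2\Lambda r/\tau_0$ and $1+1/(p\tau_0)\le2\Lambda^2/(p\tau_0)$, so $n_1$ tasks suffice. The projected strength is $\Omega(\tau_0)$.
- If $\tau_0>\Lambda^2/p$, first apply Lemma 5.2 to $n_2=\lceil\Lambda^3r/(p\tau_0)^2\rceil\ge\Lambda/p^2$ tasks. The dimension becomes at most $n_2$, and the strength stays at least $\Lambda/p$. Lemma 5.1 now needs only $\tilde O(1/p+n_2)\le n_1$ tasks. The projected strength is $\Omega(\Lambda k)$.

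In both situations the third group meets the requirement of Lemma 5.4. The resulting centers label the fourth group, which is the seed. By Chernoff's bound, each component has seed strength at least
$$
pn_1\tau_0/2\ \ge\ \Lambda^5r/(2\tau_0)\ \ge\ \Lambda^4\sqrt r/2 .
$$
So Lemma 5.5 applies to every remaining task with $\tau_i\ge\tau_0$. If $\tau_i<\tau_0\le\tau^*$, then $\mathcal A(\tau_i)\ge\Lambda^6/2$, and the lemma applies by (4).

**Estimation.** It remains to analyze the estimators on the true clusters. Each has $N_a\ge\frac p2\sum_it_i\ge\Lambda d/(2\epsilon^2)$ examples. W.h.p. its design matrix satisfies $X^\top X\succeq N_aI/2$ [Ver18, Theorem 4.6.1], so $\|X^+\|_F^2\le2d/N_a$. The noise vector is independent of $X$ and $C\sqrt q\,s_a$-small. Fact C.1 gives
$$
\|\hat w_a-w_a\|\le Cs_a\sqrt{qd/N_a}\le\epsilon s_a .
$$
The residual is a projection of the noise, of rank $N_a-d$. The Hanson–Wright inequality [Ver18, Theorem 6.2.1] gives $|\hat s_a^2-s_a^2|\le Cqs_a^2/\sqrt{N_a-d}\le\epsilon s_a^2/\sqrt d$. The bound on $\hat p_a$ is Chernoff's bound. ∎

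### A.1 Proofs of Lemmas 5.1 and 5.2

*Lemma 5.1.* Let $M=\sum_ap_aw_aw_a^\top$ and $P^\perp=I-P$. By Fact C.1, Lemma C.2 applies with $B^2=Cq^2r/t$ and $\nu=Cq^2/t$.

For the first bound, take $\gamma=p\Delta^2/32$ and $\eta=1/2$. Since $M\succeq p\,w_aw_a^\top$, we have $w_a^\top(M+\gamma I)^{-1}w_a\le1/p$, so the stated $n$ suffices. As $M$ has rank at most $k$,
$$
p\|P^\perp w_a\|^2\le\|P^\perp MP^\perp\|\le2\gamma=p\Delta^2/16 .
$$

For the second bound, take $\gamma=\lambda$ and $\eta=\Delta/16$. By (9), the eigenvalues of $\hat M$ after the $k$-th lie in $[-\eta\lambda,\eta\lambda]$. By (10), $\|P^\perp(M+\lambda I)^{1/2}\|^2\le3\lambda$. Write $w_a=Mx$ with $x=M^+w_a$. Then $\|x\|\le1/\lambda$ and $x^\top(M+\lambda I)x\le2/\lambda$. Therefore
$$
\|P^\perp w_a\|\le\|P^\perp\hat Mx\|+\|P^\perp(\hat M-M)x\|\le\eta+\sqrt6\,\eta\le\Delta/4 .\qquad∎
$$

*Lemma 5.2.* W.h.p. each component has at least $pn/2$ tasks. Condition on the components, and fix $u=w_a-w_b$ with $a\ne b$. The span contains the difference of the two components' average views. This vector is $u+\xi$, where $\xi$ is $\sigma$-small with $\sigma=Cq/\sqrt{pnt}\le\Delta/6$. W.h.p. the projection of $u$ has length at least
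$$
\frac{\langle u+\xi,u\rangle}{\|u+\xi\|}\ge\frac{\|u\|^2/2}{\|u\|+3\sigma\sqrt r}\ge\frac14\min\Big\{\Delta,\frac{\Delta^2}{3\sigma\sqrt r}\Big\}.
$$
Square and multiply by $t$. ∎

### A.2 Proofs of Lemmas 5.3 and 5.4

*Lemma 5.3.* Let $u$ be the difference of the two regression vectors. The statistic equals $\|u\|^2+\langle u,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$. Here $\xi,\xi'$ are independent and $\sigma$-small, with $\sigma=Cq\Delta/\sqrt{\min\{\tau_i,\tau_j\}}$. W.h.p. the last two terms have total magnitude at most
$$
6\sigma\|u\|+3\sigma^2\sqrt r\le\Delta\|u\|/4+\Delta^2/4 .
$$
So the statistic is at most $\Delta^2/4$ if $u=0$, and at least $\Delta^2/2$ if $\|u\|\ge\Delta$. ∎

Lemma 5.4 rests on the following guarantee, which is proved in A.3.

**Lemma A.1** (Directions). *Consider i.i.d. tasks, each accepted with type $a\in[k]$ with probability $\pi_a$, and otherwise rejected. An accepted task of type $a$ has $2m+2$ i.i.d. views in $\mathbb R^k$ with mean $\mu_a$, where $\|\mu_a\|\le1$. Their errors are $\sigma$-small for a known $\sigma\le1/m$. From $\tilde\Omega(p^{-2}(1+k^2\sigma^8))$ tasks, one can compute in polynomial time a list $\mathcal U$ in the unit ball such that w.h.p.*
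$$
\min_{u\in\mathcal U}\|\mu_a-\kappa u\|^2\le1-\kappa^2\qquad\text{whenever }\pi_a\ge p/2 .
$$

*Proof of Lemma 5.4.* Each view has a $Cq\sqrt{m/t}$-small error. Assume $\tau\ge C'q^2m^3$ for a large constant $C'$. Fix a set $\mathcal C$ of polynomial size and a fresh task with vector $w$. W.h.p.
$$
|\langle z_0-w,c-c'\rangle|\le\zeta\|c-c'\|\qquad\text{for all }c,c'\in\mathcal C .
$$
On this event, replacing $w$ by $z_0$ changes $\|w-c\|^2-\|w-c'\|^2$ by at most $2\zeta\|c-c'\|$. So the center $c^*$ nearest to $w$ accepts the task. Also, any accepting center $c$ satisfies
$$
\|w-c\|^2-\|w-c^*\|^2\le4\zeta\|c-c^*\|\le4\zeta(\|w-c\|+\|w-c^*\|),
$$
and hence
$$
\|w-c\|\le\operatorname{dist}(w,\mathcal C)+4\zeta . \tag{5}
$$
The point of $\mathcal C$ nearest to $z_0$ always accepts, so it satisfies (5).

We show by induction that every $w_a$ is within $R$ of $\mathcal C$. This holds initially. Condition on the earlier rounds and fix $c\in\mathcal C$. For the analysis, modify its acceptance rule to also reject all components with $\|w_a-c\|>R'$. By (5), w.h.p. no decision changes.

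The modified rule depends only on the component and $z_0$. So Lemma A.1 applies, with $\mu_a=(w_a-c)/R'$ and $\sigma=Cq\sqrt{m/\tau}\le1/m$. If $c$ is nearest to $w_a$, then $\pi_a\ge p/2$. Thus every $w_a$ has a candidate within $R'\sqrt{1-\kappa^2}$.

W.h.p. every component appears among the selecting tasks. By (5) applied to the candidates, each of these tasks selects a point whose distance from its own vector is at most
$$
R'\sqrt{1-\kappa^2}+4\zeta\le(1-\kappa^2/2)R+8\zeta\le(1-\kappa^2/4)R .
$$
This completes the induction. It also shows that every retained center is within the new radius of some $w_a$.

There are $O(m\log(20/\Delta))=\tilde O(1)$ rounds, because $\Delta^{-2}\le t$. At the end, centers near the same $w_a$ are within $\Delta/10$ of each other, and all other pairs are at least $9\Delta/10$ apart. So step 3 keeps one center per component. The claim about a fresh task follows from (5). ∎

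### A.3 Proof of Lemma A.1

Put $\gamma=p/(256m)$ and $h=\min\{k,\lfloor\kappa^2/(36\sigma^2)\rfloor\}$. Each cross-moment matrix below uses its own group of tasks, and rejected tasks contribute zero. We write $\operatorname{tr}_2$ for the partial trace over the second factor of $\mathbb R^k\otimes\mathbb R^k$.

**Algorithm 3** (Directions)

1. Let $Q$ project onto the top $h$ eigenvectors of the cross-moment matrix of one view. Put $0$ in $\mathcal U$, together with $Qz/\|Qz\|$, when defined, for one view of each accepted task in a fresh group. From now on, replace every view $z$ by $Q^\perp z$.
2. Set $\Phi_1=I$, and write $F_j=\Phi_j(z_1\otimes\dots\otimes z_j)\in\mathbb R^k$. For $j<m$, let the columns of $V_j$ be the top $k$ eigenvectors of the cross-moment matrix of $F_j\otimes z_{j+1}$. Set $\Phi_{j+1}=V_j^\top(\Phi_j\otimes I)$.
3. Let $\hat M$ and $\hat N$ be the cross-moment matrices of $F_m$ and $F_m\otimes z_{m+1}$. Put $\tilde M=2\hat M+2\gamma I$, and find $\tilde N$ with
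$$
0\preceq\tilde N\preceq\tilde M\otimes I,\qquad\operatorname{tr}_2\tilde N\preceq\tilde M,\qquad3\tilde N\succeq2\hat N-\gamma I .
$$
4. Let $H=(\tilde M^{-1/2}\otimes I)\tilde N(\tilde M^{-1/2}\otimes I)$ and $A(g)=H^{1/2}(I\otimes g)$. Repeat $qk^C$ times: draw $g\sim\mathcal N(0,I_k)$, take top left and right singular vectors $x,y$ of $A(g)$, set $u_i=x^\top A(e_i)y$, and add $Q^\perp u$ to $\mathcal U$.

The maps $\Phi_j$ are never written out, since $F_{j+1}=V_j^\top(F_j\otimes z_{j+1})$. Define $v_a=Q^\perp\mu_a$ and $f_a^j=\Phi_jv_a^{\otimes j}$. Sums below run over the types with $\pi_a>0$.

**Sample size.** We check that Lemma C.2 applies to every cross-moment matrix, with this $\gamma$ and $\eta=1/2$. Let $\bar\sigma=2m\sigma\le2$, and note that $\gamma\le1/k$. The rows of $\Phi_j$ are orthonormal, so $F_j-f_a^j$ is $\bar\sigma$-small by Fact C.1. For a single view and for $F_m$, the quantity $\beta(1+\nu/\gamma)$ in Lemma C.2 is therefore at most
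$$
(1+k\bar\sigma^2)(\gamma+\bar\sigma^2)/\gamma^2\le2(1+k\bar\sigma^4)/\gamma^2 .
$$

The matrix $\sum_a\pi_a\mu_a\mu_a^\top$ has trace at most one. So (10) gives
$$
\Big\|\sum_a\pi_av_av_a^\top\Big\|\le\theta:=108\sigma^2/\kappa^2+2\gamma\le C(\bar\sigma^2+\gamma).
$$
The same bound holds for $\sum_a\pi_af_a^jf_a^{j\top}$, because $(v_av_a^\top)^{\otimes j}\preceq v_av_a^\top\otimes I$. Obtaining these two bounds is the purpose of step 1.

The error of $F_j\otimes z_{j+1}$ has the form $f_a^j\otimes\xi+\xi'\otimes v_a+\xi'\otimes\xi$, with independent $\bar\sigma$-small vectors $\xi,\xi'$. Averaging over types, we may take
$$
\nu=3(2\theta\bar\sigma^2+\bar\sigma^4)\le C(\bar\sigma^4+\gamma),\qquad B=2\bar\sigma\sqrt k+\bar\sigma^2k .
$$
Thus
$$
\beta(1+\nu/\gamma)\le C(1+k\bar\sigma^2)^2(\gamma+\bar\sigma^4)/\gamma^2\le C'(1+k\bar\sigma^4)^2/\gamma^2 .
$$
There are $O(m)$ groups, so the stated number of tasks suffices.

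**Compression error.** Let $\Pi_j=\Phi_j^\top\Phi_j$. For $j<m$, let $J_j$ be the projector $\Pi_j\otimes I-\Pi_{j+1}$, extended by identities to $m$ tensor factors. Then $\sum_jJ_j=I-\Pi_m$. The population matrix at stage $j$ has rank at most $k$. Hence (10) and $v_bv_b^\top\preceq I$ give
$$
\sum_b\pi_bJ_j(v_bv_b^\top)^{\otimes m}J_j\preceq2\gamma J_j .
$$
By Cauchy–Schwarz over $j$, every tensor $T$ satisfies
$$
\sum_b\pi_b\langle T,(I-\Pi_m)v_b^{\otimes m}\rangle^2\le2m\gamma\|T\|^2 . \tag{6}
$$

**Feasibility.** Write $f_b=f_b^m$, $M=\sum_b\pi_bf_bf_b^\top$ and $N=\sum_b\pi_bf_bf_b^\top\otimes v_bv_b^\top$. Then $N\preceq M\otimes I$ and $\operatorname{tr}_2N\preceq M$. By (9),
$$
M+\gamma I\preceq\tilde M\preceq3M+3\gamma I,\qquad N-2\gamma I\preceq2\hat N-\gamma I\preceq3N .
$$
So every matrix between $N$ and $N+(\gamma/k)I$ is feasible in step 3. The feasible set is bounded and contains a ball of radius $\gamma/(2k)$, so the ellipsoid method finds a solution in polynomial time.

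Any solution gives $0\preceq H\preceq I$ and $\operatorname{tr}_2H\preceq I$. In particular $\|A(g)\|\le\|g\|$, so $\|u\|\le1$ in step 4.

**Reduction to one case.** Fix $a$ with $\pi_a\ge p/2$. If $\|\mu_a\|^2\le1-\kappa^2$, the vector $0$ works. Otherwise it suffices to find $u\in\mathcal U$ with $\langle u,\mu_a\rangle\ge\kappa$.

Suppose that $\|Q\mu_a\|\ge2\kappa$. W.h.p. step 1 sees a task of type $a$ with $\|Q(z-\mu_a)\|\le3\sigma\sqrt h\le\kappa/2$. Its direction has inner product at least $\|Q\mu_a\|-\kappa\ge\kappa$ with $\mu_a$. We may therefore assume $\|v_a\|^2\ge1-5\kappa^2$. Put $\hat v=v_a/\|v_a\|$.

**The signal.** By (6), $\|(I-\Pi_m)v_a^{\otimes m}\|^2\le2m\gamma/\pi_a\le1/64$. Since $\|v_a\|^{2m}\ge1-5m\kappa^2$, we get $\|f_a\|^2\ge1/2$. Hence
$$
S:=\sum_b\pi_b\langle f_a,f_b\rangle^2\ge p/8\ge32\gamma .
$$
We have $\langle f_a,f_b\rangle=\langle v_a,v_b\rangle^m-\langle v_a^{\otimes m},(I-\Pi_m)v_b^{\otimes m}\rangle$. By (6), the types with $|\langle\hat v,v_b\rangle|\le1/2$ contribute at most $2\cdot4^{-m}+4m\gamma\le S/2$ to $S$. The other types give $(f_a\otimes\hat v)^\top N(f_a\otimes\hat v)\ge S/8$. Consequently,
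$$
(f_a\otimes\hat v)^\top\tilde N(f_a\otimes\hat v)\ge\tfrac13(S/8-2\gamma)\ge S/48,\qquad f_a^\top\tilde Mf_a\le4S .
$$
Testing $A(\hat v)$ on $\tilde M^{1/2}f_a$ shows that $\|A(\hat v)\|\ge1/\sqrt{192}>1/14$.

**Rounding.** The matrices $A_i=A(e_i)$ satisfy $\sum_iA_iA_i^\top=H\preceq I$ and $\sum_iA_i^\top A_i=\operatorname{tr}_2H\preceq I$. The bound for matrix Gaussian series [Tro15, Theorem 4.1.1] gives $\mathbb E\|A(g)\|\le b_k:=\sqrt{2\log(k^2+k)}$.

Decompose $g=g_1\hat v+g^\perp$ into independent parts. By Jensen's and Markov's inequalities, $\|A(g^\perp)\|\le2b_k$ with probability at least $1/2$. Independently, $g_1\ge112b_k$ with probability $k^{-O(1)}$. When both events occur,
$$
g_1\langle u,\hat v\rangle\ge\|A(g)\|-\|A(g^\perp)\|\ge g_1/14-4b_k\ge g_1/28 .
$$
W.h.p. this happens in some repetition. Then $\langle Q^\perp u,\mu_a\rangle=\langle u,v_a\rangle\ge1/30\ge\kappa$. ∎

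### A.4 Proof of Lemma 5.5

Let the new task have component $b$. Write $z=w_b+\xi$, $\bar z_a=w_a+\xi_a$ and $\bar z_a'=w_a+\xi_a'$. These three errors are independent. The first is $\sigma$-small and the other two are $\sigma_*$-small, where $\sigma=Cq\Delta/\sqrt\tau$ and $\sigma_*=Cq\Delta/\sqrt\Gamma$. With $u=w_b-w_a$, the score in (3) equals
$$
\|\xi\|^2+\|u\|^2+\langle u,2\xi-\xi_a-\xi_a'\rangle-\langle\xi,\xi_a+\xi_a'\rangle+\langle\xi_a,\xi_a'\rangle .
$$
The term $\|\xi\|^2$ does not depend on $a$. By Fact C.1 and the hypotheses, w.h.p. the last three terms have total magnitude at most
$$
6(\sigma+\sigma_*)\|u\|+3\sqrt r\,(2\sigma\sigma_*+\sigma_*^2)\le\Delta\|u\|/4+\Delta^2/4 .
$$
After subtracting $\|\xi\|^2$, the score is at most $\Delta^2/4$ for $a=b$ and at least $\Delta^2/2$ for $a\ne b$. ∎

## B Proof of Theorem 2

Write the regression vector of task $i$ as $\beta_i=b_i\Delta\xi_{c_i}/\sqrt d$, with *class* $c_i\in[K]$ and sign $b_i$. Call a pool task *large* if $\tau_i>\tau$. All other tasks, including the probes, are *small*. Put $\rho=\eta^2/\tau$. The hypotheses give
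$$
d^{-1/2}\le\rho\le\eta,\qquad\tau_i\le\eta/\rho\ \text{ for small }i,\qquad\sum_{\text{small pool tasks}}\tau_i^2\le\eta^2dK^2 . \tag{7}
$$
The large tasks of one class have expected total strength at most $2\eta\rho d$. By Assumption 1(ii) and Chernoff's bound, with probability at least $1-1/k$ this total is at most $\rho d$ for every class.

Condition on classes and signs of the large tasks for which this holds. Condition also on all responses. They are i.i.d. $\mathcal N(0,1)$ and independent of the $\xi_c$, the classes and the signs.

**Reduction to cumulants.** Given the responses and the regression vectors, $x_{ij}\sim\mathcal N(y_{ij}\beta_i,I-\beta_i\beta_i^\top)$. Thus $x_{ij}=S_{ij}+G_{ij}/\sqrt2$, where $S_{ij}\sim\mathcal N(y_{ij}\beta_i,I/2-\beta_i\beta_i^\top)$ and the $G_{ij}$ are independent standard Gaussians. By Fact C.3, the conditional error of $f$ is at least $1/k-1/k^2-E$, where
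$$
E=\sum_{\ell=1}^D\frac{2^\ell}{\ell!}\sum_{(i_s,j_s,l_s)_{s\le\ell}}\operatorname{cum}(\chi,S_{i_1j_1l_1},\dots,S_{i_\ell j_\ell l_\ell})^2 .
$$
Here $i_s$ is a task, $j_s$ an example and $l_s$ a coordinate. It suffices to prove $\mathbb E_yE\le1/k^2$, since $(1-1/k)(1/k-2/k^2)\ge1/k-3/k^2$.

Let $\omega_{ij}=y_{ij}+\sqrt{-1}\,g_{ij}$, with fresh standard Gaussians $g_{ij}$. Given $\beta_i$, the moment generating functions of $S_{ij}$ and $\omega_{ij}\beta_i$ at $u$ differ only by the deterministic factor $e^{\|u\|^2/4}$. We may therefore replace $S_{ij}$ by $\omega_{ij}\beta_i$ in every cumulant that involves $\chi$.

Apply the law of total cumulance, conditioning on everything except the $\xi_c$. The cumulant becomes
$$
\Big(\frac\Delta{\sqrt d}\Big)^\ell\sum_{\mathcal P}\Big(\prod_{B\in\mathcal P}\varkappa_{|B|}\,\mathbf 1\{l_s\text{ constant on }B\}\Big)\operatorname{cum}\big(\chi,(Y_B)_{B\in\mathcal P}\big). \tag{8}
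$$
The sum is over partitions $\mathcal P$ of $[\ell]$ with no singleton block, $\varkappa_j$ is the $j$-th cumulant of a random sign, and
$$
Y_B=\mathbf 1\{c_{i_s}\text{ constant on }B\}\prod_{s\in B}b_{i_s}\omega_{i_sj_s}.
$$
Below, $\lesssim$ hides factors $(2\ell)^{O(\ell)}$. These absorb the $\varkappa_j$ and the number of partitions. By Cauchy–Schwarz, we may square the terms of (8) separately.

**Nonzero terms.** Call each small task, and each individual example of a large task, a *unit*. The random variables remaining in (8) are independent across units. Fix a term, and use the following counts.

- $h$ is the number of distinct small tasks in it, other than the probes.
- $h'$ is the number of distinct large examples, and $h_c$ is the number of classes they belong to.
- $\ell_0$ is the number of positions $s$ at which $i_s$ is small. Thus $\ell_0+h'\le\ell$.
- $\Sigma=\ell-|\mathcal P|=\sum_B(|B|-1)$. Thus $\Sigma\ge\ell/2$.

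A nonzero term has two properties. First, each small task other than a probe occurs at least twice. Otherwise, flipping its sign would negate the cumulant without changing the joint law.

Second, form a hypergraph on the probes and the units that occur, with one edge for each block and one edge joining the probes. This hypergraph is connected, because a cumulant vanishes when its arguments split into two independent families. Connectivity implies
$$
\Sigma\ge h+h' .
$$

**Size of a term.** Merge the large examples of each class into one vertex. The hypergraph stays connected and now has $h+h_c+2$ vertices. Define the rank of a set of edges as the number of vertices minus the number of connected components it leaves. Rank is subadditive. The event that classes agree along each edge of a set has probability $0$ or $K^{-\mathrm{rank}}$.

Expand the last cumulant in (8) into products of moments. Each product splits the edges into groups whose ranks sum to at least $h+h_c+1$. The variable $\chi$ vanishes unless the probes share a class, and the $g_{ij}$ are independent of the classes. By Hölder's inequality, each product has modulus at most
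$$
K^{-(h+h_c+1)}\prod_s\big(|y_{i_sj_s}|+\sqrt\ell\big).
$$
After averaging over $y$, the squared term is therefore $\lesssim(\Delta^2/d)^\ell K^{-2(h+h_c+1)}$.

**Counting.** Fix $\mathcal P$ and the pattern of the positions. The pattern records which positions belong to each probe, which are small or large, which share a unit, and which large ones share a class. There are $\lesssim1$ such choices. We now sum over the indices, attaching one factor $\Delta^2$ to each position.

- The coordinates contribute $d^{|\mathcal P|}=d^{\ell-\Sigma}$.
- The large examples contribute at most $K^{h_c}(\rho d)^{h'}$, since $\Delta\le1$.
- A probe occurring $j$ times contributes at most $(\eta/\rho)^j$.
- Any other small task occurs $j\ge2$ times. By (7), it contributes at most $\sum_i\tau_i^j\le(\eta/\rho)^j\rho^2dK^2$.

Multiply these by $d^{-\ell}K^{-2(h+h_c+1)}$. Using $\Sigma\ge h+h'$ and $1/d\le\rho^2$, the result is at most
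$$
K^{-2}\eta^{\ell_0}\rho^{\,h'+2h-\ell_0}d^{-(\Sigma-h-h')}\le K^{-2}\eta^{\ell_0}\rho^{\,2\Sigma-h'-\ell_0}.
$$
The last exponent is nonnegative, because $2\Sigma\ge\ell\ge h'+\ell_0$. Since $\rho\le\eta$ and $h'\le\Sigma$, the bound is at most $K^{-2}\eta^{2\Sigma-h'}\le K^{-2}\eta^{\ell/2}$. Therefore
$$
\mathbb E_yE\le\frac4{k^2}\sum_{\ell=1}^D\big((2D)^{O(1)}\sqrt\eta\big)^\ell\le\frac1{k^2}
$$
when the constant $C$ in the theorem is large enough. ∎

## C Technical definitions and facts

A random vector $\xi$ is *$\sigma$-small* if $\|\langle v,\xi\rangle\|_{L^q}\le\sigma\|v\|$ for every fixed $v$. This implies $\mathbb E\xi\xi^\top\preceq\sigma^2I$. Smallness is preserved by contractions, and the parameters add under sums. By Markov's inequality, a random variable exceeds three times its $L^q$ norm with probability at most $e^{-q}$.

**Fact C.1.** *Let $\xi,\xi'\in\mathbb R^r$ be independent, and $\sigma$-small and $\sigma'$-small respectively.*

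1. *For a fixed matrix $A$, $\|A\xi\|$ has $L^q$ norm at most $\sigma\|A\|_F$.*
2. *$\xi\otimes\xi'$ is $\sigma\sigma'$-small. In particular, $\|\langle\xi,\xi'\rangle\|_{L^q}\le\sigma\sigma'\sqrt r$.*
3. *Let $z_1,\dots,z_j$ be independent, with each $z_i-\mu$ being $\sigma$-small. If $\|\mu\|\le1$ and $j\sigma\le1$, then $z_1\otimes\dots\otimes z_j-\mu^{\otimes j}$ is $2j\sigma$-small.*
4. *An average of $yx$ over $b$ examples from one component has a $Cq/\sqrt b$-small error.*

*Proof.* For 1, apply the triangle inequality in $L^{q/2}$ to the sum of squared coordinates. For 2, condition on $\xi$ in $\xi'^\top A\xi$ and use 1. This argument also covers unequal dimensions. For 3, expand the product and use 2 to obtain the parameter $(1+\sigma)^j-1\le2j\sigma$. For 4, $\langle v,yx-w_a\rangle$ is centered with sub-exponential norm $O(\|v\|)$, so Bernstein's inequality applies. ∎

**Lemma C.2** (Relative error of cross moments). *Given a random type $a$, let $X,X'$ be i.i.d. with mean $\mu_a$, in dimension $(dN_{\rm tot}/p)^{O(1)}$. Suppose that $\|X-\mu_a\|$ has conditional $L^q$ norm at most $B$, and that $\mathbb E(X-\mu_a)(X-\mu_a)^\top\preceq\nu I$ after averaging over $a$. Let $\gamma>0$ and $0<\eta\le1/2$, and put*
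$$
M=\mathbb E\mu_a\mu_a^\top,\qquad\beta=\max_a\mu_a^\top(M+\gamma I)^{-1}\mu_a+B^2/\gamma .
$$
*If $Cq\eta^{-2}\beta(1+\nu/\gamma)\le n\le N_{\rm tot}$, the cross-moment matrix $\hat M$ of $n$ independent tasks satisfies w.h.p.*
$$
-\eta(M+\gamma I)\preceq\hat M-M\preceq\eta(M+\gamma I). \tag{9}
$$
*On this event, for any $h\ge0$, the projector $P$ onto the top $h$ eigenvectors of $\hat M$ satisfies*
$$
\|P^\perp MP^\perp\|\le3\lambda_{h+1}(M)+2\gamma . \tag{10}
$$

*Proof.* Let $W=(M+\gamma I)^{-1/2}$ and $Z=WXX'^\top W$. Given $a$, $\|WX\|$ has $L^q$ norm at most $\sqrt{2\beta}$. By conditional independence, $\|Z\|$ has $L^q$ norm at most $2\beta$, and
$$
\mathbb EZZ^\top=\mathbb EZ^\top Z\preceq2\beta\,W(M+\nu I)W\preceq2\beta(1+\nu/\gamma)I .
$$
Replace $Z$ by zero when $\|Z\|>6\beta$. W.h.p. this changes none of the $n$ samples. It does not increase the second moments, and it moves the mean by at most $2\beta\,3^{1-q}\le\beta/n$. The matrix Bernstein inequality [Tro15, Theorem 1.6.2] now gives w.h.p.
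$$
\|W(\hat M-M)W\|\le C'\sqrt{q\beta(1+\nu/\gamma)/n}+C'q\beta/n\le\eta ,
$$
which is (9).

Finally, (9) gives $\lambda_{h+1}(\hat M)\le\frac32\lambda_{h+1}(M)+\frac\gamma2$ and $M\preceq2\hat M+\gamma I$. Together these imply (10). ∎

**Fact C.3** ([SW22, Fact 1.1 and Theorem 2.2]). *Let $Y=X+G$, where $G$ is a standard Gaussian vector independent of $(\chi,X)$, and all moments are finite. Every polynomial $f$ of degree at most $D$ satisfies*
$$
\mathbb E(f(Y)-\chi)^2\ge\mathbb E\chi^2-\sum_{\ell=0}^D\frac1{\ell!}\sum_{i_1,\dots,i_\ell}\operatorname{cum}(\chi,X_{i_1},\dots,X_{i_\ell})^2 ,
$$
*where $\operatorname{cum}$ denotes the joint cumulant.*
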